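\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Poisson Output Stream of a Deterministic Neuron\\ with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binding neuron keeps each input impulse for a fixed time $\tau$ and fires when it holds $N_0$ of them. It turns a Poisson stream into a non-Poisson one, with or without instantaneous feedback. We ask whether every noiseless neuron with finite memory must do so. A neuron is understood as any measurable rule which decides, at each input impulse, whether to fire, using only the last $\tau$ units of time. The input is Poisson with a known intensity $\lambda$. Suppose the rule sees its own recent spikes and fires only on coincidences of $N_0\ge2$ impulses. Then an exactly Poisson output of intensity $\mu$ is possible if and only if $\mu$ does not exceed the tail exponent of the binding neuron's interspike interval distribution. For $N_0=2$ this bound is $\lambda-W(\lambda\tau)/\tau$, where $W$ is the Lambert function. If the rule sees only the input, every $\mu<\lambda$ is still attained, provided the memory is long enough. Thus a Poisson process on the line can be thinned to any lower intensity by a deterministic, causal, translation-equivariant rule with a fixed window. Earlier equivariant thinnings use windows of unbounded size. Our rules are tuned to $\lambda$, and without feedback such tuning is proved to be necessary.

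\medskip\noindent
{\bf Keywords} binding neuron $\cdot$ feedback $\cdot$ Poisson process $\cdot$ deterministic thinning $\cdot$ finite memory $\cdot$ information condensation
\end{abstract}

\section{Introduction}

A neuron receives a stream of impulses and passes on a sparser one. In most calculations the received stream is taken to be Poisson. Since this stream is itself produced by neurons, one would like to know whether a neuron can return the statistics it receives. Simple integrators fire too regularly (Softky and Koch 1993). Balanced inhibition (Shadlen and Newsome 1998) and partial reset (Bugmann et al.\ 1997) restore the irregularity, but the resulting streams are only approximately Poisson. Pooling many streams does not in general remove the deviation (Lindner 2006).

The matter can be studied exactly for the binding neuron (BN) of Vidybida (1998). The BN stores each impulse for a time $\tau$. When $N_0$ impulses are stored, it fires and empties its memory. In the binding neuron with feedback (BNF), the output spike is at once stored as a new impulse. For $N_0=2$ and Poisson input of intensity $\lambda$, Vidybida (2007) found that the coefficient of variation of the interspike intervals (ISI) is below 1 for the BN and equals $\sqrt{1+2\lambda\tau e^{-\lambda\tau}}>1$ for the BNF. He suggested that such changes of statistics may underlie the condensation of information along sensory pathways. This raises the question considered here. Must a noiseless neuron with finite memory, which discards some of its input, change the Poisson statistics?

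Without the restriction on memory, this is the problem of deterministic thinning. Ball (2005) showed that a Poisson process on the line can be thinned to any lower intensity by a deterministic rule commuting with translations. Holroyd, Lyons and Soo (2011) extended this to all dimensions and made the discarded points Poisson too. These rules inspect a neighbourhood of random, unbounded size, and they are not required to be causal. Angel, Holroyd and Soo (2011, Remark 2) obtained a fixed radius by cutting space into cubes. On the line, their rule needs an external clock and looks ahead to the end of the current cell. Soo and Wilkens (2019) showed that an equivariant map with a fixed window cannot raise the intensity. For lowering it, they point to the example just mentioned, which commutes only with a lattice of translations. As far as we know, no thinning with a fixed window which commutes with all translations has been found, even a non-causal one.

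In this paper we construct such thinnings, and they are causal. For neurons which see their own recent spikes, we find all attainable output intensities, for every $\lambda$, $\tau$ and $N_0\ge2$ (Theorem \ref{T1}). For $N_0=2$ the optimum is reached by a BNF whose feedback impulse has a shortened time to live. For neurons which see only their input, we show that each $\mu<\lambda$ is attainable with some finite memory (Theorem \ref{T2}). In both cases the rule depends on $\lambda$ and $\mu$.

\section{Neurons with Finite Memory}

The input $X$ is a stationary Poisson stream on $\mathbb R$ with intensity $\lambda$. A neuron fires only at moments of input, so its output $Y$ is a subset of $X$. Impulses of $X\setminus Y$ are called \emph{absorbed}. For $x\in X$, put
\[
X_x=\{x-x':x'\in X,\ 0<x-x'<\tau\},
\]
and define $Y_x$ in the same way. These are the ages of the recent inputs and outputs. We use two kinds of neuron with \emph{memory} $\tau$. Each is given by a measurable function $\varphi$ with values 0 and 1.
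\begin{enumerate}
\item A neuron \emph{without feedback} fires at $x$ if and only if $\varphi(X_x)=1$.
\item A neuron \emph{with feedback} fires at $x$ if and only if $\varphi(X_x,Y_x)=1$.
\end{enumerate}
Neither has a clock or a source of noise. The second definition is recursive. It determines $Y$ uniquely, because input gaps longer than $\tau$ occur arbitrarily far in the past, and after such a gap both arguments are empty. In this terminology a reset after firing already counts as feedback, and both the BN and the BNF are rules of the second kind.

We say that a neuron has \emph{threshold} $N_0$ if it can fire at $x$ only when $X_x$ has at least $N_0-1$ elements. Each of its spikes then reports $N_0$ input impulses within a time $\tau$.

The usual models fail to give Poisson output for a simple reason. Suppose a deterministic neuron returns to one and the same state after each spike, as the BN, the BNF and the leaky integrator do. Let $A$ be the set of delays $t$ for which the first impulse after a spike triggers the next spike. The ISI density is $\lambda e^{-\lambda t}1_A(t)+O(t)$ as $t\to0$. It can equal $\mu e^{-\mu t}$ with $\mu>0$ only if $\mu=\lambda$. Hence the state after firing must retain something of the past.

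\section{Poisson Output with Feedback for Threshold 2}\label{S2}

Let the state of the neuron be a number $a\ge0$, the \emph{nominal age} of the last absorbed impulse. Between inputs, $a$ grows at unit speed. An impulse which finds $a\ge\tau$ is absorbed, and $a$ is set to 0. An impulse which finds $a<\tau$ triggers a spike, and $a$ is replaced by $\Theta(a)$. The BN corresponds to $\Theta=\infty$ and the BNF to $\Theta=0$. We look for a suitable $\Theta$ between them.

Let $p$ be the positive root of
\begin{equation}\label{p2}
p=\lambda e^{-p\tau},
\end{equation}
and put $\mu=\lambda-p$ and $\psi(a)=pe^{-pa}$. Start the neuron at time 0 in a random state with density $\psi$. Denote by $u_t$ the density of the state at time $t$, restricted to the event that no spike has occurred. Decomposition according to the last input impulse gives
\begin{equation}\label{volt}
u_t(a)=
\begin{cases}
e^{-\lambda t}\psi(a-t), & a>t,\\
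\lambda e^{-\lambda a}\int_\tau^\infty u_{t-a}(b)\,db, & a<t.
\end{cases}
\end{equation}
By Gronwall's inequality, (\ref{volt}) has only one solution with bounded $L^1$ norm. Substitution, using (\ref{p2}), shows that this solution is
\begin{equation}\label{qsd}
u_t=e^{-\mu t}\psi .
\end{equation}
The time $t$ of the first spike and the state $a$ just before it therefore have joint density $\lambda e^{-\mu t}\psi(a)$, $a<\tau$. So they are independent, $t$ is exponential with rate $\mu$, and $a$ has the law $\psi$ conditioned on $a<\tau$.

Now take
\begin{equation}\label{theta}
\Theta(a)=-\frac1p\,\ln\frac{e^{-pa}-e^{-p\tau}}{1-e^{-p\tau}},\qquad a<\tau .
\end{equation}
This map carries the conditioned law to $\psi$. After the spike, the state again has density $\psi$ and is independent of the elapsed time. By the strong Markov property, the ISIs are independent exponentials, and the output is Poisson with intensity $\mu$. Restarting from a quasi-stationary law such as $\psi$ is a standard device (Ferrari et al.\ 1995). What matters here is that the restart is deterministic and that $\Theta(a)\ge a$.

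Indeed, by this inequality the nominal age is never smaller than the true age. If no absorbed impulse lies within the last $\tau$ units of time, the neuron does not fire. Otherwise, $a$ can be computed from the time of the last absorbed impulse and the times of the later spikes. Thus we have a neuron with feedback, memory $\tau$ and threshold 2.

The random initial state is not needed. Start the above process at a time $t_0$. From the first input gap longer than $\tau$ onwards, its output coincides with the stationary output $Y$. Letting $t_0\to-\infty$, we see that $Y$ is Poisson with intensity
\begin{equation}\label{lamb}
\mu=\lambda-W(\lambda\tau)/\tau ,\qquad\text{where } W(x)e^{W(x)}=x .
\end{equation}
This neuron is a BNF in which the feedback impulse lives for a time $(\tau-\Theta(a))^+$ instead of $\tau$.

\section{Poisson Output with Feedback for Any Threshold}\label{Sk}

Put $k=N_0-1$, and let $k\ge2$. The state is now $a=(a_1<\dots<a_k)$, the nominal ages of the last $k$ absorbed impulses. All coordinates grow at unit speed. An impulse which finds $a_k\ge\tau$ is absorbed, and the state becomes $(0,a_1,\dots,a_{k-1})$. An impulse which finds $a_k<\tau$ triggers a spike, and the state becomes $\Theta(a)$. We need counterparts of $\psi$ and $\Theta$.

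\subsection{Quasi-stationary density}

For $p>0$, define an operator on bounded functions of $g=(g_1,\dots,g_{k-1})\in[0,\infty)^{k-1}$:
\[
Kf(g)=\lambda\int_0^\infty e^{-pv}\,1\{g_1+\dots+g_{k-1}+v>\tau\}\,f(g_2,\dots,g_{k-1},v)\,dv .
\]
The value $K^kf(g)$ is an integral over $v_1,\dots,v_k$ with $k$ constraints, all of which hold if $v_1>\tau$. Hence, for $f\ge0$,
\[
e^{-p\tau}I(f)\le K^kf\le I(f),\qquad
I(f)=\lambda^k\!\int e^{-p(v_1+\dots+v_k)}f(v_2,\dots,v_k)\,dv .
\]
By the theorem of Birkhoff (1957), such a two-sided bound makes $K^k$ a strict contraction in Hilbert's projective metric. Consequently $K^n1/\|K^n1\|_\infty$ converges uniformly to an eigenfunction $w$ of $K$ with $\inf w>0$.

The eigenvalue is the limit of $(K^n1(g))^{1/n}$ for any $g$. Taking $g=(\tau,\dots,\tau)$, we find that it equals $\lambda\sigma(p\tau)/p$, where
\begin{equation}\label{sigma}
\sigma(x)=\lim_{n\to\infty}
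P\big(E_j+\dots+E_{j+k-1}>x\ \text{ for } 1\le j\le n\big)^{1/n}
\end{equation}
and the $E_j$ are independent unit exponentials. The function $\sigma$ is nonincreasing, and $e^{-x}\le\sigma(x)\le1$. By H\"older's inequality, $K^n1(g)$ is log-convex in $p$. So the eigenvalue is log-convex in $p$, and $\sigma$ is continuous. Therefore the equation
\begin{equation}\label{pk}
p=\lambda\sigma(p\tau)
\end{equation}
has a unique positive root, and it is at most $\lambda$. Fix this $p$, so that $Kw=w$, and put $\mu_*=\lambda-p$. For $k=1$ we have $\sigma(x)=e^{-x}$, and (\ref{pk}) is (\ref{p2}).

On $0<a_1<\dots<a_k$, define the probability density
\[
\psi(a)=\text{const}\cdot e^{-pa_k}\,w(a_2-a_1,\dots,a_k-a_{k-1}).
\]
In place of (\ref{volt}) we have $u_t(a)=e^{-\lambda t}\psi(a_1-t,\dots,a_k-t)$ for $a_1>t$, and
\[
u_t(a)=\lambda e^{-\lambda a_1}\int_{\max(\tau,\,a_k-a_1)}^\infty
u_{t-a_1}(a_2-a_1,\dots,a_k-a_1,b)\,db
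\]
for $a_1<t$. The function $u_t=e^{-\mu_*t}\psi$ satisfies the first relation. The substitution $b=a_k-a_1+v$ reduces the second to $Kw=w$. Thus (\ref{qsd}) holds again. The first spike and the state before it have joint density $\lambda e^{-\mu_*t}\psi(a)$, $a_k<\tau$. Since this density is integrable, $\mu_*>0$.

\subsection{State after firing}

Let $\psi'$ be $\psi$ conditioned on $a_k<\tau$. We need a map $\Theta$ which carries $\psi'$ to $\psi$ and makes no impulse younger.

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. We use the four functions theorem (Ahlswede and Daykin 1978; Karlin and Rinott 1980). It says that if nonnegative functions on $\mathbb R^n$ satisfy
\begin{equation}\label{four}
f_1(a)f_2(b)\le f_3(a\wedge b)f_4(a\vee b)\quad\text{for all } a,b,
\end{equation}
then $\int f_1\int f_2\le\int f_3\int f_4$. In particular, (\ref{four}) survives integration over some of the coordinates.

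Replace $w$ by $K^n1$ in the definition of $\psi$. The result is proportional to the integral, over $a_{k+1},\dots,a_{k+n}$, of
\[
e^{-pa_{k+n}}\,1\{0<a_1<\dots<a_{k+n},\ \ a_{j+k}-a_j>\tau\ \text{ for } j\le n\}.
\]
The set in braces is closed under $\wedge$ and $\vee$. So (\ref{four}) holds with all four functions equal to this integrand. Integrating and letting $n\to\infty$, we get (\ref{four}) with all four equal to $\psi$. Since $a_k<\tau$ implies $(a\wedge b)_k<\tau$, it follows that
\[
\psi'(a)\psi(b)\le\psi'(a\wedge b)\psi(a\vee b).
\]
The marginals $\psi'_j,\psi_j$ of the first $j$ coordinates inherit this inequality. Hence, if $a_i\le b_i$ for all $i<j$, and $s>s'$, then
\[
\psi'_j(a_{<j},s)\,\psi_j(b_{<j},s')\le\psi'_j(a_{<j},s')\,\psi_j(b_{<j},s).
\]
Let $G'_j$ and $G_j$ be the conditional distribution functions of the $j$-th coordinate, given the preceding ones, under $\psi'$ and $\psi$. Integration over $s'\le v<s$ gives
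\begin{equation}\label{dom}
G'_j(v\,|\,a_{<j})\ge G_j(v\,|\,b_{<j})\quad\text{for all } v .
\end{equation}

Define $b=\Theta(a)$ successively by
\[
G_j(b_j\,|\,b_{<j})=G'_j(a_j\,|\,a_{<j}),\qquad j=1,\dots,k .
\]
The solution is unique because $\psi$ is positive. This is the triangular map of Rosenblatt (1952), and it carries $\psi'$ to $\psi$. By (\ref{dom}) and induction, $b_j\ge a_j$ for every $j$. The argument of Sec.~\ref{S2} now shows that the stationary output is Poisson with intensity $\mu_*$.

It remains to check the memory. Nominal ages are at least the true ones, so the neuron can fire only if $k$ absorbed impulses lie within the last $\tau$ units of time. Also, $b_j$ depends only on $a_1,\dots,a_j$. Hence the nominal age of an absorbed impulse is determined by the inputs and spikes since its arrival. The neuron therefore has memory $\tau$ and threshold $N_0$.

\subsection{Range of output intensities}

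Now let $k\ge1$. If $0<\mu<\mu_*$, then $p'=\lambda-\mu$ satisfies $\lambda\sigma(p'\tau)<p'<\lambda$. By continuity, $p'=\lambda\sigma(p'\tau')$ for some $\tau'\in(0,\tau)$. The construction with $\tau'$ in place of $\tau$ gives intensity $\mu$.

For the converse, let $T_0$ be the first firing time of a BN which is empty at time 0. Our neuron, started from $\psi$ and given the same input, fires no later than $T_0$. Hence $P(T_0>t)\ge e^{-\mu_*t}$. On the event $T_0>t$, no neuron with threshold $N_0$ fires in $(\tau,t]$. If its output is Poisson with intensity $\mu$, then for $t>\tau$
\begin{equation}\label{tail}
e^{-\mu_*t}\le P(T_0>t)\le e^{-\mu(t-\tau)} .
\end{equation}
Letting $t\to\infty$ gives $\mu\le\mu_*$. We may also take $\mu=\mu_*$ in (\ref{tail}). This proves the following statement.

\begin{theorem}\label{T1}
Let $\lambda,\tau,\mu>0$ and $N_0\ge2$. Put $\mu_*=\lambda-p$, where $p$ solves (\ref{pk}) with $k=N_0-1$. There is a neuron with feedback, memory $\tau$ and threshold $N_0$ which turns the Poisson stream of intensity $\lambda$ into a Poisson stream of intensity $\mu$ if and only if $\mu\le\mu_*$.

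The number $\mu_*$ is the tail exponent of the ISI distribution of the BN:
\[
\mu_*=-\lim_{t\to\infty}t^{-1}\ln P(T_0>t).
\]
For $N_0=2$ it is given by (\ref{lamb}).
\end{theorem}

The upper bound used only the threshold condition. So neither noise nor unlimited memory can improve it, as long as each spike must report $N_0$ impulses within a time $\tau$. A similar criterion, in terms of the probability of an empty region, was obtained for certain lattice fields by Liggett and Steif (2006).

\section{Poisson Output without Feedback}\label{Sn}

The neurons above must know which recent impulses were absorbed. Recomputing this from the input may require going back arbitrarily far. So a different construction is needed when there is no feedback.

We first build a rule which uses noise. We then obtain the noise from the exact positions of absorbed impulses, which do not appear in the output. Taking randomness from discarded points, and combining sources by addition modulo 1, are ideas used by Holroyd et al.\ (2011). With a fixed window there are two new difficulties. A discarded impulse must be available within a bounded distance in every configuration. Also, the neuron must use this impulse without first knowing which one it is.

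Choose the time unit so that $\lambda=1$, and let $0<\mu<1$. A \emph{mark} is a number in $[0,1)$ attached to an impulse. A uniform mark can be split into any finite number of independent uniform variables with values in $(0,1)$, which we call coins.

Given an integer $Q$, a \emph{cluster} is a sequence $x_1<\dots<x_n$ with all gaps smaller than $Q$. A \emph{perturbation} of it is a sequence $x'_1<\dots<x'_n$ with $|x'_i-x_i|\le1$, whose gaps have the same integer parts. An impulse of a marked cluster is \emph{safe} for a rule if the rule rejects it in every perturbation. Here the marks are kept, and the cluster is regarded as the whole input.

We shall find $Q$ and a rule for accepting marked impulses with these properties.
\begin{enumerate}
\item[(R1)] The decision on $x$ depends only on the marks and relative positions of the impulses in $(x-Q,x]$.
\item[(R2)] For Poisson input with independent uniform marks, the accepted impulses form a Poisson stream of intensity $\mu$. One coin of each impulse, its \emph{label}, is never used.
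\item[(R3)] In every cluster, with any marks, the first two impulses are safe. Every closed interval of length $4Q$ inside $[x_1,x_n]$ contains a safe impulse.
\end{enumerate}

\subsection{Auxiliary rule with noise}

Put $\varepsilon=(1-\mu)/14$ and
\begin{gather*}
D=\lceil2\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\qquad
\ell=D+5,\qquad
T=\lceil2\varepsilon^{-1}(\ell+\ln(1/\varepsilon))\rceil,\\
L=T+\ell,\qquad R=(L+6)/\varepsilon,\qquad Q=\lceil2(L+R+D)\rceil .
\end{gather*}
The rule has three stages, which use separate coins. The impulses passed by one stage are the input of the next. Together the stages multiply the intensity by at least $(1-\varepsilon)^7\ge(1+\mu)/2$. So the input intensity $\beta$ of each stage lies in $[1/2,1]$.

\paragraph{Stages 1 and 2.} These two stages follow the same rule. Each impulse is declared a \emph{marker} with probability $\varepsilon$, and markers are rejected. The other impulses are candidates. A candidate $x$ is \emph{lonely} if $(x-D,x)$ contains no candidate. A lonely candidate passes if and only if $(x-D,x)$ contains a marker. Any other candidate passes if and only if its own coin shows success, which has probability $q=1-e^{-\varepsilon\beta D}\ge1-\varepsilon$.

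Markers and candidates are independent Poisson streams. The intervals $(x-D,x)$ of the lonely candidates are disjoint. So, given the candidates, they pass independently, each with probability $q$. The output is Poisson with intensity $(1-\varepsilon)q\beta$.

An impulse which ends a gap of length at least $D$ is rejected at stage 1. The next impulse, if it reaches stage 2, ends such a gap there. Thus both are rejected.

\paragraph{Stage 3.} Each impulse $x$ entering this stage draws a delay $\rho_x$, uniform on $(0,R)$. Put
\[
c_x=x+\rho_x,\qquad f_x=\max\Big(x-L,\ \max_{x'<x}c_{x'}\Big).
\]
If $c_x>f_x+L$, then $x$ opens the \emph{slot} $(c_x,c_x+L]$. Slots are disjoint, and each is known before it begins. We say that $x$ \emph{collides} if
\begin{equation}\label{coll}
(c_x-f_x+2)\bmod R\in[0,L+6].
\end{equation}
Given the past, this has probability exactly $\varepsilon$. By a separate coin, $x$ is declared a marker with probability $\varepsilon$. Markers and colliding impulses are rejected, and the others are candidates. Put
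\[
\gamma=(1-\varepsilon)^3\beta,\qquad P_0=e^{-\varepsilon\beta T}\le\varepsilon e^{-\gamma\ell}.
\]
A candidate passes with probability $1-\varepsilon$, with two exceptions. Both concern the final part $B=(c+T,c+L]$ of a slot $(c,c+L]$.
\begin{enumerate}
\item If $(c,c+T]$ contains no marker, no candidate in $B$ passes.
\item Otherwise, until some candidate in $B$ has passed, a candidate at $c+T+s$ passes with probability $(1-\varepsilon)/(1-P_0e^{\gamma s})$. This number is at most 1.
\end{enumerate}

Let us check that the output is Poisson with intensity $\gamma$. In the filtration of the marked input of this stage, markers and candidates have the constant intensities $\varepsilon\beta$ and $(1-\varepsilon)^2\beta$. By Watanabe's theorem, a marked point process with such a deterministic intensity is Poisson with respect to the filtration (Br\'emaud 1981). So, after any stopping time, the markers and the candidates with their passing coins are independent Poisson streams, independent of the past.

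Condition on the past at the beginning $c$ of a slot. The output in $(c,c+T]$ is Poisson with intensity $\gamma$. Independently of it, exception 1 applies with probability $P_0$. Under exception 2, the first output in $B$ has hazard rate $\gamma/(1-P_0e^{\gamma s})$. So, for $s\le\ell$, the probability of no output in $(c+T,c+T+s]$ is
\[
P_0+(1-P_0)\,\frac{e^{-\gamma s}-P_0}{1-P_0}=e^{-\gamma s}.
\]
After the first output in $B$, the intensity is again $\gamma$. Thus, given the past at $c$, the output in the whole slot is Poisson with intensity $\gamma$.

To join the slots together, take a continuous $h\ge0$ with compact support, and put
\[
M_t=\exp\Big(-\sum_{y\le t}h(y)+\gamma\int_{-\infty}^t\big(1-e^{-h(v)}\big)\,dv\Big),
\]
where $y$ runs over the output. The endpoints of the successive slots are stopping times. The factor by which $M$ changes across a slot has conditional mean 1, as just shown. Between slots the output has intensity $\gamma$, so the factor there also has conditional mean 1, by optional stopping. A bounded number of slots meet the support of $h$. Hence $EM_\infty=1$, which identifies the Laplace functional of the output as the Poisson one.

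Finally, accept each impulse passed by stage 3 with probability $\mu/\gamma$, using one more coin. This gives (R2). A decision at stage 1 or 2 looks back over a time $D$. A decision at stage 3 involves impulses within $L+R$, together with their values $f_x$, which look back a further $L+R$. This gives (R1).

\subsection{Safe impulses}

Perturbations preserve the property that a gap is at least $D$, because $D$ is an integer. So an impulse which ends such a gap is safe, and so is its successor. In particular, $x_1$ and $x_2$ are safe.

Suppose that $J=[s,s+4Q]\subset[x_1,x_n]$ contains no safe impulse. We derive a contradiction in three steps. Primes refer to an arbitrary perturbation.

\emph{Step 1.} Every impulse in $J$ ends a gap shorter than $D$. Since all gaps are shorter than $Q$, every closed interval of length $D$ in $[s,s+3Q]$ contains an impulse. Also, no impulse in $J$ has a coin declaring it a marker at any stage, since such an impulse is safe.

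\emph{Step 2.} Let $x_j\in[s+Q,s+4Q]$. In no perturbation is there a marker in $(x'_j-D,x'_j)$, so this impulse never passes as a lonely candidate. If its own coin showed failure at stage 1 or 2, it would be safe. So both coins show success.

Its predecessor lies in $J$, is not a marker, and is closer than $D$. Hence $x_j$ passes stage 1 in every perturbation. If $x_j\ge s+Q+D$, its predecessor passes stage 1 as well, and so $x_j$ passes stage 2. Thus all impulses of $[s+Q+D,s+4Q]$ reach stage 3 in every perturbation.

\emph{Step 3.} Put $v=s+2Q$. There is an impulse in $[v+R,v+R+D]$. Hence the first impulse $x_i$ at stage 3 with $c_i>v+R$ satisfies $v<x_i\le v+R+D$. It also satisfies $c_i>f_i$.

Only impulses with $x_j>v-L-R-2\ge s+Q+D$ can contribute to $f'_i$. By Step 2, the same such impulses reach stage 3 in every perturbation. So $|f'_i-f_i|\le1$, and $c'_i-f'_i$ differs from $c_i-f_i$ by at most 2.

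If $c_i-f_i\le L+2$, then (\ref{coll}) holds in every perturbation, and $x_i$ is safe. Therefore $c_i-f_i>L+2$, and $x_i$ opens a slot in every perturbation. We have
\[
c_i+L+2\le v+2R+D+L+2\le s+3Q,
\]
so by Step 1 this slot never contains a marker. Again by Step 1, there is an impulse $x_j$ in $[c_i+T+3,\,c_i+T+3+D]$. It satisfies $1\le x'_j-c'_i-T\le D+5=\ell$. So it lies in the final part of the slot in every perturbation, and exception 1 makes it safe.

This contradiction proves (R3).

\subsection{Random numbers contained in the input}

Cut $X$ into clusters at the gaps of length at least $Q$. In a cluster $x_1<\dots<x_n$, the gaps $g_i=x_{i+1}-x_i$ are independent unit exponentials conditioned to be smaller than $Q$. Write them in binary:
\[
g=\lfloor g\rfloor+\sum_{m\ge1}d_m(g)2^{-m}.
\]
The density $e^{-g}$ is a product over the terms of this sum. So the integer part and the digits are independent, and $P(d_m=1)=1/(1+e^{2^{-m}})$ (see Marsaglia 1971). Exchanging the $m$-th digits of $g_{j-1}$ and $g_j$ preserves their law and their sum. It moves the single impulse $x_j$.

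We must prevent neighbouring impulses from using the same digits. For this we use the colouring step of Cole and Vishkin (1986). Partition the positive integers into infinite sets $S_0$ and $S_{m,b}$, where $m\in S_0$ and $b\in\{0,1\}$. Call $j$ \emph{inner} if $2\le j\le n-1$. The \emph{colour} of an inner $j$ is $(m,d_m(g_j))$, where $m$ is the least element of $S_0$ with $d_m(g_{j-1})\ne d_m(g_j)$. Neighbours have different colours: if $j$ and $j+1$ have the same $m$, then $d_m(g_j)\ne d_m(g_{j+1})$. Put
\[
A_j=\{m\in S_{\text{colour}(j)}: d_m(g_{j-1})\ne d_m(g_j)\},\qquad
s_j=\big(d_m(g_{j-1})\big)_{m\in A_j}.
\]
Almost surely the colours exist and the sets $A_j$ are infinite. We ignore null sets from now on, and we put $A_1=A_n=\emptyset$. We call the binary sequence $s_j$ the \emph{seed} of $j$.

The \emph{skeleton} of the cluster consists of $x_1$, $n$, the sets $A_j$, the integer parts of the gaps, and the digits $d_m(g_i)$ with $m\notin A_i\cup A_{i+1}$. Given the digits in $S_0$, the pairs $(d_m(g_{j-1}),d_m(g_j))$, $m\in S_{\text{colour}(j)}$, have no digit in common, so they are independent. An unequal pair is $(0,1)$ or $(1,0)$ with equal probability, as in the trick of von Neumann (1951). Thus, \emph{given the skeleton, the seeds are independent sequences of fair bits}.

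Furthermore,
\[
x_j=z_j+\sum_{m\in A_j}d_m(g_{j-1})2^{-m},\qquad 0\le x_j-z_j<1,
\]
where $z_j$ depends only on the skeleton. Replacing the seeds by any others gives a perturbation with the same skeleton and the same endpoints. Note that $A_j$, $s_j$ and $z_j$ are known as soon as $x_{j+1}$ arrives.

\subsection{Deterministic neuron}

Split the bits of each seed $s_j$, in a fixed way, into disjoint infinite subsequences. Use one of them as a spare seed $s_j^*$. Use the others as numbers $\xi_{j,m}\in[0,1)$, $m\ge-1$. For a fair seed, these are all independent, $s_j^*$ is fair, and the $\xi_{j,m}$ are uniform.

In a cluster with $n\ge3$, define marks by $U_1=\xi_{2,-1}$, $U_2=\xi_{2,0}$ and, for $3\le i\le n$,
\begin{equation}\label{marks}
U_i=\sum_{j\in V_i}\xi_{j,i-j}\bmod1,\qquad
V_i=\{j:2\le j<i,\ z_{i-1}-z_j\le4Q+1\}.
\end{equation}
The sets $V_i$ depend only on the skeleton.

Call an inner $j$ a \emph{donor} if, with the skeleton and the values $U_1,\dots,U_j$ held fixed, the auxiliary rule rejects $j$ for almost every choice of the seeds. Given the skeleton, this property is a measurable function of $U_1,\dots,U_j$. Safe inner impulses are donors.

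\emph{Every $V_i$ contains a donor.} Indeed, if $x_{i-1}-x_2\le4Q$, then $2\in V_i$. Otherwise, apply (R3) to the interval $[x_{i-1}-4Q,x_{i-1}]$.

Put $\hat s_j=s_j^*$ for donors and $\hat s_j=s_j$ for the other inner impulses. Let $\hat x_1<\dots<\hat x_n$ be the cluster with the same skeleton and with seeds $\hat s_j$. Only donors are moved. The neuron is now defined as follows.

\begin{quote}
It absorbs the first two impulses of each cluster. For $i\ge3$, it fires at $x_i$ if and only if the auxiliary rule accepts the last impulse of $(\hat x_1,\dots,\hat x_{i-1},x_i)$ with marks $U_1,\dots,U_i$.
\end{quote}

All these data are available at time $x_i$. Let us see how far back they reach.
\begin{enumerate}
\item By (R1), the decision needs the marks and the positions $\hat x_j$ only for $x_j>x_i-Q-1$.
\item Whether $j$ is a donor is determined by the marks and the values $z_l$, $A_l$ of the impulses with $x_j-Q-2<x_l\le x_j$.
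\item The mark of $l$ uses only impulses later than $x_l-5Q-2$.
\item For any impulse, looking back by $Q$ shows whether it begins a cluster. If it does not, this also gives the preceding gap, which is needed for its seed.
\end{enumerate}
The total is $8Q+5\le9Q$. Only differences of times and of indices are used, apart from recognizing the first two impulses of a cluster. So this is a neuron without feedback, with memory $\tau=9Q$.

\subsection{Distribution of the output}

Fix the skeleton. We claim that
\begin{equation}\label{claim}
U_1,\dots,U_n,\ \hat s_2,\dots,\hat s_{n-1}
\end{equation}
are independent, the marks being uniform and the seeds fair. For $3\le i\le n$, let $H_i=(U_1,\dots,U_{i-1},\hat s_2,\dots,\hat s_{i-1})$. It determines which $j<i$ are donors. We prove two statements by induction on $i$.
\begin{enumerate}
\item[(a)] The entries of $H_i$ are independent and have the claimed laws.
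\item[(b)] Given $H_i$, the numbers $\xi_{j,m}$ with $j<i$ a donor and $j+m\ge i$ are independent and uniform.
\end{enumerate}
For $i=3$ both hold, because impulse 2 is always a donor, and the variables involved are disjoint parts of $s_2$.

Assume (a) and (b) for $i$. In (\ref{marks}), the terms from non-donors are functions of $H_i$. There is at least one term from a donor. So, given $H_i$, the mark $U_i$ is uniform and independent of the numbers in (b) with $j+m>i$. If $i=n$, this proves the claim.

Let $i<n$. All variables considered so far are functions of $s_2,\dots,s_{i-1}$, and they determine whether $i$ is a donor. The seed $s_i$ is independent of them. So in either case $\hat s_i$ is fair and independent of them. If $i$ is a donor, the numbers $\xi_{i,m}$ are further independent uniform variables. This gives (a) and (b) for $i+1$.

Next, the neuron's output equals the output of the auxiliary rule on $(\hat x_1,\dots,\hat x_n)$ with marks $U_1,\dots,U_n$. Both reject the first two impulses. If $i\ge3$ is not a donor, then $\hat x_i=x_i$, and the two decisions are the same by definition. Let $i\ge3$ be a donor. Given $U_1,\dots,U_i$, each of
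\[
(\hat s_2,\dots,\hat s_{i-1},s_i)\qquad\text{and}\qquad(\hat s_2,\dots,\hat s_{i-1},\hat s_i)
\]
is a family of independent fair seeds. By the definition of a donor, both decisions are almost surely rejections.

Now consider all clusters which begin after a time $t_0$. The first of them begins at a stopping time, after which the gaps are independent exponentials. Given the skeletons and the gaps between clusters, the seeds of all these clusters are independent and fair. Replace each cluster by its version $\hat x$ with marks $U$. Give clusters of one or two impulses fresh marks, which have no effect on the output.

By the claim (\ref{claim}), the new marked stream has the same law as the original one equipped with independent uniform marks. By (R1), the auxiliary rule acts on each cluster separately. So, on these clusters, the neuron's output has the same law as the output of the auxiliary rule with true noise. This remains true with the labels included. Let $t_0\to-\infty$ and use (R2). Since $Q=O(\varepsilon^{-3}\ln(1/\varepsilon))$, we have proved the following statement.

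\begin{theorem}\label{T2}
Let $0<\mu<\lambda$ and $\delta=1-\mu/\lambda$. There is a neuron without feedback which turns the Poisson stream of intensity $\lambda$ into a Poisson stream of intensity $\mu$. Its memory satisfies
\[
\lambda\tau\le C\,\delta^{-3}\ln(2/\delta),
\]
where $C$ is an absolute constant. Moreover, each spike $x$ can be given a label which is a function of $X_x$, in such a way that, given the output stream, the labels are independent and uniform on $(0,1)$.
\end{theorem}

\section{Properties of Neurons with Poisson Output}

\subsection{Connection with noisy neurons}

Consider a neuron without feedback, with memory $\tau_1$, whose decisions also depend on independent, identically distributed random variables attached to its input impulses. Synaptic failures and random amplitudes are examples. Drive it with a Poisson stream of intensity $\mu$.

The labelled output in Theorem \ref{T2} can supply both this stream and the noise. The composition of the two rules is deterministic and has memory $\tau+\tau_1$. So, for any $\lambda>\mu$, a noiseless neuron with finite memory and input intensity $\lambda$ has exactly the same output law as the noisy one.

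\subsection{Several neurons with a common input}

Let $m\ge2$ and $\mu_1,\dots,\mu_m>0$. Consider $m$ unconnected neurons without feedback, all receiving the same stream $X$. Their finite memories and rules can be chosen so that the outputs are independent Poisson streams with these intensities if and only if
\[
\mu_1+\dots+\mu_m<\lambda .
\]
For sufficiency, apply Theorem \ref{T2} with $\mu=\sum\mu_i$, and divide the spikes among the neurons according to their labels. For necessity, note that independent Poisson streams are disjoint, so $\sum\mu_i\le\lambda$. Equality would split $X$ deterministically into two independent Poisson streams, which is impossible (Holroyd et al.\ 2011, Proposition 10).

\subsection{Layered network}

Take a finite tree in which each neuron receives the streams of $m\ge2$ units of the previous layer. Let the leaves carry independent Poisson streams of intensity
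\[
\mu=\frac{1}{(m-1)\tau}\,\ln\frac{m}{m-1}.
\]
Then $\lambda=m\mu$ and $p=(m-1)\mu$ satisfy (\ref{p2}). Place the neuron of Sec.~\ref{S2} at every other vertex of the tree. Disjoint subtrees are independent. By induction, every neuron emits a Poisson stream of the same intensity $\mu$.

\subsection{Dependence on input intensity}\label{tune}

Fix a neuron without feedback, and let $\lambda$ vary. Expand its output intensity $\mu(\lambda)$, and the probability $F(\lambda)$ of no output in $(0,1]$, by the number of relevant input impulses:
\[
\mu(\lambda)=\lambda e^{-\lambda\tau}\sum_{n\ge0}v_n\lambda^n,\qquad
F(\lambda)=e^{-\lambda(1+\tau)}\sum_{n\ge0}v'_n\lambda^n .
\]
Here $0\le v_n\le\tau^n/n!$, $0\le v'_n\le(1+\tau)^n/n!$, and $v_0=\varphi(\emptyset)\in\{0,1\}$. Both functions are entire, and $|F(\lambda)|\le e^{2(1+\tau)|\lambda|}$.

Suppose the output is Poisson for infinitely many $\lambda$ in a bounded interval. Then $F=e^{-\mu}$ in the whole complex plane, so $-\operatorname{Re}\mu(\lambda)\le2(1+\tau)|\lambda|$. By the Borel--Carath\'eodory inequality, $\mu$ is a polynomial of degree at most 1. Hence $\mu(\lambda)=v_0\lambda$.

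Thus a neuron without feedback has Poisson output for only finitely many $\lambda$ in any bounded interval, unless it almost surely passes everything or nothing.

\subsection{Gain due to feedback}

Consider a neuron without feedback, with threshold 2 and Poisson output. Put $r=\mu/\lambda$, and suppose that $x=\lambda\tau\le1$. The threshold condition gives $r\le x$. Let $A=\{t\in(0,\tau):\varphi(\{t\})=1\}$, and let $t_*$ be its essential supremum, with $t_*=0$ if $A$ is null. A spike needs either one recent impulse with age in $A$, or at least two recent impulses. Hence
\begin{equation}\label{r1}
r\le\lambda t_*+x^2/2 .
\end{equation}

For almost every $t$, given input impulses at 0 and $t$, both trigger spikes with probability $r^2$. Let $t\in A$. Both trigger spikes if the first does and there is no other input in $(t-\tau,t)$. So $(r-\lambda(\tau-t))e^{-\lambda t}\le r^2$. Letting $t\to t_*$, we get
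\[
r\le x-\lambda t_*+x^2e^{x},
\]
which is also true if $A$ is null. Adding (\ref{r1}) gives
\[
\mu/\lambda\le x/2+2x^2 .
\]
With feedback, (\ref{lamb}) gives $\mu/\lambda=x+O(x^2)$. So, as $\lambda\tau\to0$, a neuron with threshold 2 and no feedback attains asymptotically at most half of the best Poisson intensity.

\section{Conclusions}

A deterministic neuron with finite memory can discard any prescribed fraction of a Poisson stream of known intensity and leave the rest exactly Poisson, if its memory is long enough. No clock, noise or feedback is needed for this.

With feedback, we have found the attainable intensities for every memory and every threshold. The largest is the tail exponent of the ISI distribution of the ordinary binding neuron. It is reached when firing ages the stored impulses by a suitable amount instead of erasing them.

\section{Discussion}

Our neurons do condense information. For example, an isolated input impulse can be shifted slightly without any effect on the output. Yet the output statistics shows nothing of this except a lower intensity. So the change of statistics found for the BN and the BNF is not forced by determinism, finite memory or the loss of information. In those models it is forced by the return to one standard state after each spike.

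The two constructions differ in character. The neuron of Sec.~\ref{S2} has one state variable and the elementary reset rule (\ref{theta}). It can be viewed as an exact version of the partial reset mechanism. The neuron of Sec.~\ref{Sn} reads infinitely many digits of the input gaps. It shows what finite memory permits, and we do not propose it as a biological mechanism.

Several questions remain open. For neurons with threshold 2, Theorem \ref{T1} shows that discarding only a fraction $\delta$ of the input requires $\lambda\tau\ge\delta^{-1}\ln(1/\delta)$. With feedback this memory suffices. Without feedback, we do not know where the least memory lies between this bound and that of Theorem \ref{T2}. We also do not know whether a single nontrivial neuron with feedback can give Poisson output for a whole interval of input intensities, since the argument of Sec.~\ref{tune} does not cover that case. Finally, our proof uses the order of the line, and it does not treat thinning with a fixed window in higher dimensions.

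\begin{thebibliography}{99}
\bibitem{AD} Ahlswede R, Daykin DE (1978) An inequality for the weights of two families of sets, their unions and intersections. Z Wahrsch Verw Gebiete 43:183--185
\bibitem{AHS} Angel O, Holroyd AE, Soo T (2011) Deterministic thinning of finite Poisson processes. Proc Amer Math Soc 139:707--720
\bibitem{Ba} Ball K (2005) Poisson thinning by monotone factors. Electron Commun Probab 10:60--69
\bibitem{Bi} Birkhoff G (1957) Extensions of Jentzsch's theorem. Trans Amer Math Soc 85:219--227
\bibitem{Br} Br\'emaud P (1981) Point processes and queues: martingale dynamics. Springer, New York
\bibitem{Bu} Bugmann G, Christodoulou C, Taylor JG (1997) Role of temporal integration and fluctuation detection in the highly irregular firing of a leaky integrator neuron model with partial reset. Neural Comput 9:985--1000
\bibitem{CV} Cole R, Vishkin U (1986) Deterministic coin tossing with applications to optimal parallel list ranking. Inform Control 70:32--53
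\bibitem{FK} Ferrari PA, Kesten H, Mart\'inez S, Picco P (1995) Existence of quasi-stationary distributions. A renewal dynamical approach. Ann Probab 23:501--521
\bibitem{HLS} Holroyd AE, Lyons R, Soo T (2011) Poisson splitting by factors. Ann Probab 39:1938--1982
\bibitem{KR} Karlin S, Rinott Y (1980) Classes of orderings of measures and related correlation inequalities. I. J Multivariate Anal 10:467--498
\bibitem{LS} Liggett TM, Steif JE (2006) Stochastic domination: the contact process, Ising models and FKG measures. Ann Inst H Poincar\'e Probab Statist 42:223--243
\bibitem{Li} Lindner B (2006) Superposition of many independent spike trains is generally not a Poisson process. Phys Rev E 73:022901
\bibitem{Ma} Marsaglia G (1971) Random variables with independent binary digits. Ann Math Statist 42:1922--1929
\bibitem{Ro} Rosenblatt M (1952) Remarks on a multivariate transformation. Ann Math Statist 23:470--472
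\bibitem{SN} Shadlen MN, Newsome WT (1998) The variable discharge of cortical neurons: implications for connectivity, computation, and information coding. J Neurosci 18:3870--3896
\bibitem{SK} Softky WR, Koch C (1993) The highly irregular firing of cortical cells is inconsistent with temporal integration of random EPSPs. J Neurosci 13:334--350
\bibitem{SW} Soo T, Wilkens A (2019) Finitary isomorphisms of Poisson point processes. Ann Probab 47:3055--3081
\bibitem{V1} Vidybida AK (1998) Inhibition as binding controller at the single neuron level. BioSystems 48:263--267
\bibitem{V2} Vidybida AK (2007) Output stream of binding neuron with feedback. arXiv:0706.0163
\bibitem{vN} von Neumann J (1951) Various techniques used in connection with random digits. Natl Bur Stand Appl Math Ser 12:36--38
\end{thebibliography}

\end{document}
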